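# Stable Recovery of a Hierarchy from Its Triplet Revenue Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The triplet revenue of Mandal, Perrot and Ghoshdastidar scores a dendrogram using comparisons alone. It depends on the $\Theta(n^3)$ possible comparisons only through $\binom n2$ counts, the AddS3 similarities. With perfect data, these counts determine the hierarchy, and maximising the revenue finds it. We ask how well they determine the hierarchy when the data contain arbitrary errors.

We show that the counts lose only a constant factor. The triplet distance between two trees is within a sharp factor $2$ of the $\ell_1$ distance between their counts, which extends the Diaconis–Graham inequality from rankings to hierarchies. It also agrees with the uniform distance between their revenue functions, suitably scaled, up to a tight factor $\Theta(\sqrt{\log n})$. Revenue maximisation wastes much of this information: with an $\eta$-fraction of wrong triples, its worst-case error is $\Theta(\sqrt\eta)$. We give an $O(n^2\log n)$-time algorithm that reads only the counts and has error $O(\eta)$.

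## 1 Introduction

In crowdsourcing, psychophysics and phylogenetics, data often consist of judgements that an object $i$ is closer to $j$ than to $k$. A basic task is to organise the objects into a hierarchy. Mandal et al. (2023) introduced a revenue function for this task and showed that it is Dasgupta's revenue for the additive similarity AddS3 of Perrot et al. (2020). They also proved that a tree uniquely maximises the revenue of its own triplets. On perfect data, maximising the revenue and satisfying the most comparisons therefore give the same answer.

**Motivation and contributions.** The AddS3 similarity of a pair records how often that pair was declared the closest of three objects, and forgets which third objects were involved. It plays the role that the number of wins plays in a tournament. This suggests a question: *how much of a hierarchy does its revenue function remember?* Exact identifiability does not answer it, since very different trees could have nearly equal counts.

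Section 4 shows that this cannot happen. Let $K(H,H')$ be the number of triples on which two trees disagree, and let $|H(i\vee j)|$ be the size of the smallest cluster of $H$ containing $i$ and $j$. These sizes are an affine function of the AddS3 similarities. We prove
$$K(H,H')\le\sum_{i<j}\Big||H(i\vee j)|-|H'(i\vee j)|\Big|\le 2K(H,H'),$$
with both constants optimal. We then determine how stably the *values* of the revenue function identify the tree. A uniform error of $\epsilon n^4$ leaves an uncertainty of $O(\epsilon\sqrt{\log(1/\epsilon)})\,n^3$ triples, and the square root of the logarithm is necessary.

Section 5 shows that the two existing ways of using the revenue are far less stable. If an $\eta$-fraction of the triples is wrong, with $\eta\ge n^{-2}$, the revenue maximiser can err on a $\Theta(\sqrt\eta)$-fraction. Average linkage on AddS3 can err on about half of all triples when $\eta=O(1/n)$.

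Section 6 gives an algorithm with error $O(\eta)$. More generally, given any matrix, it returns a tree whose expected triplet distance to each tree $H_0$ is at most a constant times the $\ell_1$ distance from the matrix to the cluster sizes of $H_0$. The paper is theoretical and contains no experiments.

## 2 Related Work

Our questions have classical counterparts for rankings. Diaconis and Graham (1977) proved that Spearman's footrule lies between Kendall's distance and twice that distance. Coppersmith et al. (2010) proved that sorting by number of wins gives a $5$-approximation for feedback arc set in tournaments. Theorems 2 and 7 are analogues for trees, and the proof of Theorem 2 adapts the usual charging of inversions to displacements. Kumar and Vassilvitskii (2010) treat rankings of weighted elements, and one count in Appendix C is in that spirit.

For trees, the closest work besides Mandal et al. (2023) is that of Rhodes (2020). He showed that counting the triples that separate each pair gives an ultrametric, and proposed reconstructing the tree from these counts by distance methods such as average linkage. He proves exact recovery and statistical consistency, and studies errors by simulation. For the quartet version, he also suggests that a method exploiting the link between edge lengths and topology might do better (his Remark 15). Our algorithm is such a method for rooted trees.

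A matrix can be fitted by an ultrametric with $\ell_1$ error within a constant factor of the optimum (Cohen-Addad et al., 2021). This does not control the triplet distance; see the remark in Section 6. We use the correlation clustering algorithm of Ailon et al. (2008). Clustering one threshold at a time is an idea from the ultrametric literature (Ailon and Charikar, 2011), and randomly shifted geometric thresholds are a standard device.

Other work reads the comparisons themselves. Byrka et al. (2010) study the approximability of triplet consistency, and Guillemot and Mnich (2013) give parameterised algorithms for complete instances. Avdiukhin et al. (2023) obtain nearly linear sample bounds for learning trees. Arvanitakis et al. (2026) approximately reconstruct a tree in polynomial time from $O(n)$ random quartets with random noise. Our concern is what can be recovered from the pairwise counts alone, under adversarial errors.

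## 3 Preliminaries

A tree is a rooted binary tree with leaf set $[n]$, where $n\ge3$. Nodes are identified with their sets of leaves. A *caterpillar* is a tree that adds the objects one at a time in some order. We write $H(i\vee j)$ for the smallest node of $H$ containing $i$ and $j$, and $d_H(i,j)$ for its size. In particular, $d_H(i,i)=1$.

For $t>0$, let $\mathcal P_t(H)$ be the partition in which distinct $i,j$ share a *block* exactly when $d_H(i,j)\le t$. For $t\ge1$, the blocks are the maximal nodes of size at most $t$. For symmetric matrices, $\langle A,B\rangle=\sum_{i<j}A_{ij}B_{ij}$ and $\|A\|_1=\sum_{i<j}|A_{ij}|$.

### 3.1 Triplet Distance

A tree $H$ *displays* $ij|k$ if $d_H(i,j)<d_H(i,k)$. Then $d_H(i,k)=d_H(j,k)$. We call $\{i,j\}$ the *close pair* of the triple, and $d_H(i,k)-d_H(i,j)$ its *margin*.

**Lemma 1.** *For a pair $i,j$ and $M\ge0$, there are at most $M$ objects $k$ for which $H$ displays $ij|k$ with margin at most $M$.*

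*Proof.* The ancestors of $H(i\vee j)$ are nested. So all these objects lie in one ancestor of size at most $d_H(i,j)+M$, and they lie outside $H(i\vee j)$. ∎

A *complete triplet set* $\mathcal T$ chooses one resolution $ij|k$ of each triple and contains the two comparisons $(i,j,k)$ and $(j,i,k)$. It need not come from a tree. The set displayed by $H$ is $\mathcal T_H$. The *triplet distance* $K(\mathcal T,\mathcal T')$ is the number of triples resolved differently; we call these triples *conflicts*. Inside $K$, we abbreviate $\mathcal T_H$ to $H$.

### 3.2 Triplet Revenue and Additive Similarities

The revenue of a tree $G$ is
$$\mathrm{Trev}(G,\mathcal T)=\sum_{(i,j,k)\in\mathcal T}\big(d_G(i,k)-d_G(i,j)\big)=-\langle s,d_G\rangle .$$
Here $s$ is the AddS3 similarity: each resolution $ij|k$ adds $2$ to $s_{ij}$ and subtracts $1$ from $s_{ik}$ and $s_{jk}$ (Mandal et al., 2023, Theorem 1). For complete $\mathcal T$, we use the equivalent counts
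$$D_{\mathcal T}(i,j)=\frac{2n+2-s_{ij}}3=n-\#\{k:\ \mathcal T\text{ chooses }ij|k\}.$$
Thus $D_{\mathcal T_H}=d_H$, as observed by Rhodes (2020) and Mandal et al. (2023).

Changing the close pair of one triple from $e$ to $f$ raises $D_{\mathcal T}(e)$ by one and lowers $D_{\mathcal T}(f)$ by one. Hence the sum of the counts does not depend on $\mathcal T$, and
$$\|D_{\mathcal T}-D_{\mathcal T'}\|_1\le2K(\mathcal T,\mathcal T'),\tag{1}$$
$$\mathrm{Trev}(G,\mathcal T)=3\langle D_{\mathcal T},d_G\rangle-\gamma_n,\tag{2}$$
where $\gamma_n$ depends only on $n$.

## 4 What the Revenue Function Determines

Cancellations could conceivably make the left side of (1) much smaller than the right. Between two trees, they do not.

**Theorem 2.** *For all trees $H,H'$,*
$$K(H,H')\le\|d_H-d_{H'}\|_1\le2K(H,H').$$
*Neither constant can be improved.*

*Proof.* The upper bound is (1). For the lower bound, put $A=d_{H'}-d_H$. Label a conflict so that $H$ displays $ij|k$ with margin $\mu$, and $H'$ displays $ik|j$ with margin $\mu'$. Then
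$$A_{ij}-A_{ik}=\mu+\mu',$$
so $\mu\le A_{ij}$ or $\mu'\le-A_{ik}$. Charge the conflict to $\{i,j\}$ in the first case and to $\{i,k\}$ otherwise. A pair $e$ receives at most $|A_e|$ charges: apply Lemma 1 to $H$ if $A_e>0$, and to $H'$ if $A_e<0$.

Replacing $((X,Y),Z)$ by $((X,Z),Y)$, for subtrees $X,Y,Z$, creates $|X||Y||Z|$ conflicts and an $\ell_1$ distance of $2|X||Y||Z|$. Two caterpillars in opposite orders have $\binom n3$ conflicts, and their $\ell_1$ distance is $\sum_{i<j}|i+j-n-1|\le(n^3-n)/6$. ∎

**Corollary 3.** *Let $\mathcal T$ be complete, and let $\widetilde H$ minimise $\|d_H-D_{\mathcal T}\|_1$. Then $K(\widetilde H,H_0)\le4K(H_0,\mathcal T)$ for every tree $H_0$. In particular, $K(\widetilde H,\mathcal T)\le5\min_HK(H,\mathcal T)$.*

*Proof.* We have $K(\widetilde H,H_0)\le\|d_{\widetilde H}-d_{H_0}\|_1\le2\|D_{\mathcal T}-d_{H_0}\|_1$. Now use (1) and the triangle inequality for $K$. ∎

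The revenue of a single tree adds up many counts, so it allows further cancellation. To measure how well revenues distinguish two hierarchies, define
$$\Delta(H,H')=\max_G\big|\mathrm{Trev}(G,\mathcal T_H)-\mathrm{Trev}(G,\mathcal T_{H'})\big|.$$

**Theorem 4.** *There is an absolute constant $c_0>0$ such that, whenever $K=K(H,H')>0$,*
$$\frac{c_0\,nK}{\sqrt{\log(n^3/K)}}\le\Delta(H,H')\le3nK.$$
*The lower bound is tight: for arbitrarily large $n$, there are distinct trees with $\Delta(H,H')=O(nK/\sqrt{\log n})$.*

*Proof idea (details in Appendix A).* Up to constants, $\Delta/n$ is the cut norm of $A=d_{H'}-d_H$. We charge most conflicts to single objects, so that the total charge of an object is witnessed by the sum of its row of $A$ over just one set. These sets are blocks of $L=O(\log(n^3/K))$ partitions. A majority of random signs correlates with all the blocks at once and loses only $\sqrt L$. The matching example spreads equally many conflicts over $L$ levels of a balanced tree, where they are nearly orthogonal. ∎

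Suppose we know $\mathrm{Trev}(\cdot,\mathcal T_{H_0})$ up to a uniform error $\epsilon n^4$, with $\epsilon\le1/2$. By Theorem 4, every tree whose revenue function fits this information has $O(\epsilon\sqrt{\log(1/\epsilon)})\,n^3$ conflicts with $H_0$.

## 5 Revenue Maximisation with Corrupted Triplets

Let $H_0$ be a latent tree and $\mathcal T$ a complete set with at most $m$ wrong triples. Corollary 3 recovers $H_0$ up to $4m$ triples. We now determine the error of the revenue maximiser.

**Theorem 5.** *If $K(H_0,\mathcal T)\le m$, every maximiser $\widehat H$ of $\mathrm{Trev}(\cdot,\mathcal T)$ satisfies*
$$K(\widehat H,H_0)\le\min\{2nm,\sqrt{2n^3m}\}.$$
*For all $n\ge16$ and $8\le m\le n^3$, there are $H_0$ and $\mathcal T$ with $K(H_0,\mathcal T)\le m$ for which every maximiser attains this bound up to an absolute constant factor.*

*Proof idea (details in Appendix B).* The revenue penalises a conflict with $H_0$ in proportion to its margin, whereas obeying a wrong triple can earn order $n$. In a caterpillar, turning runs of $w$ consecutive objects into clusters creates about $n^2w$ conflicts, each of margin below $w$. About $nw^2$ wrong triples pay for all of them. ∎

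For $m=\eta n^3\ge n$, the worst-case error is thus $\Theta(\sqrt\eta\,n^3)$. As a method for minimising the number of violated triples, revenue maximisation has approximation ratio $\Theta(n)$. Average linkage on the AddS3 similarities, called AddS3-AL, is more fragile still.

**Proposition 6.** *Suppose that the root of $H_0$ splits $[n]$ into equal halves. One can change at most $n^2/2$ triples so that the output of AddS3-AL has at least $4\binom{n/2}3=(\frac12-o(1))\binom n3$ conflicts with $H_0$.*

*Proof.* Take a perfect matching between the halves, and report $ij|k$ for every matched pair $i,j$ and every $k$. No triple contains two matched pairs, so this is well defined. Matched pairs have $D_{\mathcal T}=2$ and all other pairs have $D_{\mathcal T}>2$. Average linkage therefore begins by merging all matched pairs.

Fix three matched pairs, and consider the eight triples with one object from each. In the output, the outlier of all eight comes from the same pair. Among the six that meet both halves, $H_0$ takes the outlier from each pair exactly twice. This gives at least four conflicts. ∎

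## 6 A Stable Algorithm Based on Additive Similarities

Corollary 3 requires a search over all trees. The following observation replaces the search by clustering and sorting. Inside a cluster of size at most $2t$, the nodes of size greater than $t$ form a chain. So the cluster is obtained by merging its blocks of $\mathcal P_t$ one at a time. A block of size $b$ whose parent has size $c$ can be assigned the interval $(c-b,c]$, and sorting by the midpoints $c-b/2$ gives a correct order.

We use the algorithm Pivot. Given a graph, it repeatedly picks a uniformly random remaining vertex and removes it, together with its remaining neighbours, as one part. A partition *disagrees* with the graph on each edge it separates and each non-edge it joins. The expected number of disagreements of Pivot is at most three times that of any partition (Ailon et al., 2008).

---

**AddS3-MS (multi-scale)**

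**Given.** A symmetric matrix $D$, for example $D_{\mathcal T}$. Clip its off-diagonal entries to $[2,n]$ and set $D_{ii}=1$.

**Step 1.** Draw $u$ uniformly from $[0,1)$ and put $t_r=2^{r+u}$. Let $R$ be the first index with $t_R\ge n$. Perform Steps 2–4 with $t=t_r$ for each $0\le r<R$.

**Step 2.** Let $\hat b_i$ be the number of entries of row $i$ that are at most $t$. Let $\hat c_i$ be the $(\lfloor t\rfloor+1)$-th smallest entry of that row. Put $\hat y_i=\hat c_i-\hat b_i/2$.

**Step 3.** Run Pivot on the graph of pairs with $D_{ij}\le t$.

**Step 4.** In each part $S$, choose $p\in S$ minimising
$$\sum_{i\in S}\min\{|S|/3,\ |\hat y_i-\hat y_p|\}.$$
Expel each $i$ with $|\hat y_i-\hat y_p|>|S|/3$ into a singleton part with label $\hat y_i$. Give the rest of $S$ the label $\hat y_p$. Call the resulting labelled partition $\Pi_r$.

**Step 5.** Let $\mathcal Q_R=\{[n]\}$, and let $\mathcal Q_r$ be the common refinement of $\Pi_r$ and $\mathcal Q_{r+1}$, with labels inherited from $\Pi_r$. Assemble each part of $\mathcal Q_{r+1}$ by merging its parts in $\mathcal Q_r$ one at a time, in non-decreasing order of label.

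**Output.** The resulting tree $\widehat H$.

---

Since $t_0<2$, the parts of $\mathcal Q_0$ are singletons, so the output is a binary tree. After the rows are sorted, each of the $O(\log n)$ scales takes $O(n^2)$ arithmetic operations.

**Theorem 7.** *AddS3-MS runs in time $O(n^2\log n)$. For every symmetric matrix $D$ and every tree $H_0$,*
$$\mathbb E\,K(\widehat H,H_0)\le226\,\|D-d_{H_0}\|_1 .$$

*Proof idea (details in Appendix C).* At scale $t$, a wrongly clustered pair and a unit of error in one object's label each cause $O(t)$ conflicts. Step 4 prevents a few wrongly clustered pairs from producing large errors in the labels. The random thresholds have density proportional to $1/t$, which cancels the factor $t$. No logarithm is lost in summing over scales. ∎

**Corollary 8.** *Let $\mathcal T$ be complete with $K(H_0,\mathcal T)\le m$.*

*(a) On input $D_{\mathcal T}$, we have $\mathbb E\,K(\widehat H,H_0)\le452m$. In particular, $\mathbb E\,K(\widehat H,\mathcal T)\le453\min_HK(H,\mathcal T)$.*

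*(b) Suppose each triple of $\mathcal T$ is observed independently with probability $p$, and let $s$ be the AddS3 similarity of the sample. On input $D_{ij}=(2n+2-s_{ij}/p)/3$,*
$$\mathbb E\,K(\widehat H,H_0)\le452m+76\,n^{5/2}/\sqrt p .$$

*Proof.* Part (a) follows from Theorem 7 and (1). In (b), $s_{ij}$ is a sum of $n-2$ independent terms of variance at most $4p$, and $\mathbb ED_{ij}=D_{\mathcal T}(i,j)$. Thus $\mathbb E|D_{ij}-D_{\mathcal T}(i,j)|\le\frac23\sqrt{n/p}$. Sum over pairs and apply Theorem 7 and (1). ∎

So $O(n^2/\epsilon^2)$ passive triplets give $O(\epsilon n^3)$ expected conflicts, even if $\epsilon n^3$ triples were corrupted adversarially before sampling. Each conflict costs at most $3n$ in true revenue (Appendix B), and the optimal revenue is $\Omega(n^4)$ (Mandal et al., 2023, Lemma 7). Hence $\widehat H$ earns a $1-O(\epsilon)$ fraction of the optimum in expectation. The corresponding guarantee of Mandal et al. is for an exhaustive search and does not cover adversarial errors.

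A constant factor must be lost when only the counts are available.

**Proposition 9.** *An algorithm that sees only $D_{\mathcal T}$ cannot approximate $\min_HK(H,\mathcal T)$ within a factor smaller than $\frac{3(n-3)}{2(n-2)}$, even in expectation and with unlimited time.*

*Proof.* Start from a caterpillar whose last three objects are $x,y,z$. For each other object $a$, let $\mathcal T$ choose $ax|y,\ ay|z,\ az|x$, and let $\mathcal T'$ choose $ay|x,\ az|y,\ ax|z$. Leave all other triples unchanged. Then $D_{\mathcal T}=D_{\mathcal T'}$ and $K(\mathcal T,\mathcal T')=3(n-3)$. On one of the two inputs, the algorithm therefore violates at least $3(n-3)/2$ triples in expectation. The caterpillars ending in $x,y,z$ and in $z,y,x$ violate at most $n-2$ triples of $\mathcal T$ and $\mathcal T'$, respectively. ∎

**Remark on ultrametric fitting.** No method that returns the tree of its input whenever the input is an ultrametric can satisfy Theorem 7. Take $H_0=((X,Y),k)$ with $|X|=|Y|=(n-1)/2\ge2$. Lower the entries of $d_{H_0}$ between $k$ and $X$ to $n-2$, and those between $k$ and $Y$ to $n-1$. This changes the matrix by $O(n)$ in $\ell_1$. The result is an ultrametric with tree $((X,k),Y)$, which has $(n-1)^2/4$ conflicts with $H_0$. A stable method must use the fact that heights are cluster sizes.

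## 7 Conclusion

The counts behind the triplet revenue determine a hierarchy as stably as the complete set of triplets does, up to a constant factor, and this accuracy can be reached in time nearly linear in the number of counts. Knowing only the values of the revenue, up to a uniform error, costs the square root of a logarithm. Keeping only its maximiser turns an error $\eta$ into $\sqrt\eta$.

Two questions remain. (i) What is the best approximation ratio achievable from the counts alone? With unlimited time, it lies between $3/2$ and $5$. We have not optimised the constant of AddS3-MS. (ii) Can the accuracy of Theorem 4 be reached in polynomial time when the counts are perturbed in cut norm?

## A Proof of Theorem 4

Write $d=d_H$, $d'=d_{H'}$ and $A=d'-d$. The matrix $A$ is symmetric, has zero diagonal, and its entries sum to zero. By (2), $\Delta=3\Gamma$, where $\Gamma=\max_G|\langle A,d_G\rangle|$. Changing one triple changes $\langle D_{\mathcal T},d_G\rangle$ by at most $n$, so $\Delta\le3nK$.

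The lower bound needs three lemmas. We use the cut norm in the form
$$\|A\|_\square=\max_{x,y\in\{\pm1\}^n}x^\top Ay=\max_{y\in\{\pm1\}^n}\sum_i|(Ay)_i|,$$
and write $A_i(B)=\sum_{j\in B}A_{ij}$.

**Lemma 10.** $\frac{n-1}{28}\|A\|_\square\le\Gamma\le\frac n2\|A\|_\square$.

*Proof.* For $i\ne j$, we have $d_G(i,j)=n-\int_0^n\mathbb I[d_G(i,j)\le t]\,dt$. The sum of $A$ over the pairs inside blocks of a partition is $\frac12\mathbb E\,\sigma^\top A\sigma$, where $\sigma$ gives each block an independent random sign. This proves the upper bound.

For the lower bound, fix $\sigma\in\{\pm1\}^n$ and put
$$S=\sum_i\sigma_i,\qquad\Lambda=\sum_{i<j}A_{ij}(\sigma_i+\sigma_j),\qquad Q(\sigma)=\sum_{i<j}A_{ij}\sigma_i\sigma_j .$$
We test $A$ against random trees, using $d_G(i,j)=n-\#\{k:G\text{ displays }ij|k\}$. Terms independent of $i,j$ contribute nothing, since $A$ sums to zero.

First take a caterpillar whose order is uniformly random subject to the negative objects coming first. The probability of $ij|k$ under $\sigma$, minus that under $-\sigma$, is $(2\sigma_k-\sigma_i-\sigma_j)/4$. Summing over $k\ne i,j$ gives $(2S-n(\sigma_i+\sigma_j))/4$. Hence $n|\Lambda|/4\le2\Gamma$.

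Next take a uniformly random caterpillar on each nonempty sign class, and join them at the root. The probability of $ij|k$ is
$$\tfrac13+\tfrac16(2\sigma_i\sigma_j-\sigma_i\sigma_k-\sigma_j\sigma_k).$$
Summing over $k\ne i,j$ gives a constant plus $\frac{n-1}3\sigma_i\sigma_j-\frac S6(\sigma_i+\sigma_j)$. Hence $|\frac{n-1}3Q(\sigma)-\frac S6\Lambda|\le\Gamma$.

Together these give $|Q(\sigma)|\le7\Gamma/(n-1)$. By multilinearity, the same holds on $[-1,1]^n$. Finally, $x^\top Ay=2Q(\frac{x+y}2)-2Q(\frac{x-y}2)$. ∎

**Lemma 11.** *Let $\mathcal B$ consist of the blocks of $L$ partitions of $[n]$, and put $\varphi(i)=\max_{B\in\mathcal B}|A_i(B)|$. Then $\sum_i\varphi(i)=O(\sqrt L)\,\|A\|_\square$.*

*Proof.* Repeating a partition if necessary, assume $L$ is odd. Give each block $B$ of each partition an independent random sign $\sigma_B$. Let $y_j$ be the majority of the $L$ signs of the blocks containing $j$. Then $\mathbb E[\sigma_By_j]=\lambda\,\mathbb I[j\in B]$, where
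$$\lambda=2^{1-L}\binom{L-1}{(L-1)/2}=\Omega(1/\sqrt L).$$
Thus $\lambda|A_i(B)|=|\mathbb E[\sigma_B(Ay)_i]|\le\mathbb E|(Ay)_i|$ for every $B$. Maximise over $B$ and sum over $i$. ∎

Fix $\theta=(5/4)^{1/6}$ and $0<\tau\le n$. In this appendix, put $t_r=\tau\theta^r$ for $r\ge0$. Let $B_r(i)$ and $B'_r(i)$ be the blocks containing $i$ in $\mathcal P_{t_r}(H)$ and $\mathcal P_{t_r}(H')$. Let $\mathcal B$ consist of all sets
$$B_r(i),\qquad B'_r(i),\qquad B_r(i)\cap B'_{r'}(i)\quad\text{with }|r-r'|\le1 .$$
They are the blocks of $O(\log(2n/\tau))$ partitions. Define $\varphi$ from this family as in Lemma 11.

**Lemma 12.** $K(H,H')=O\big(n\tau^2+\sum_i\varphi(i)\big)$.

*Proof.* If $j\in B_r(i)\setminus B'_{r+1}(i)$, then $A_{ij}\ge(\theta-1)t_r$. The indicator of this set is a difference of indicators of two members of $\mathcal B$. With $\kappa=2/(\theta-1)>4$, we obtain
$$t_r\,|B_r(i)\setminus B'_{r+1}(i)|\le\kappa\,\varphi(i).\tag{3}$$
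The same holds with the trees exchanged. Define $\rho(x)=t_2+\sqrt{5\kappa\varphi(x)}$.

Label each conflict so that $H$ displays $ij|k$ with margin $\mu$, and $H'$ displays $ik|j$ with margin $\mu'$. Put
$$c=d(i,k)=d(j,k),\qquad c'=d'(i,j)=d'(j,k).$$
This setting is symmetric under exchanging $H$ with $H'$ and $j$ with $k$. We count each conflict under the first case that applies.

*Case 1: $\min(c,c')\le\rho(x)$ for some $x$ in the triple.* In one of the two trees, the triple lies in the largest node containing $x$ of size at most $\rho(x)$. This gives at most $\sum_x\rho(x)^2=O(n\tau^2+\sum_x\varphi(x))$ conflicts.

*Case 2: some pair $e$ of the triple has $d'(e)/d(e)\notin[\theta^{-2},\theta^2]$.* By symmetry, assume $d'(e)>\theta^2d(e)$. Every pair of the triple has $d(e)=c$ or $d'(e)=c'$. Hence $d'(e)\ge\min(c,c')>t_2$. Moreover, in one of the trees, the third object lies in the smallest node containing $e$. So it has at most $2d'(e)$ choices.

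Choose $r\ge0$ with $t_{r+1}<d'(e)\le t_{r+2}$. Then $d(e)<t_r$. The ends of $e$ share a block of $\mathcal P_{t_r}(H)$ but lie in different blocks of $\mathcal P_{t_{r+1}}(H')$. So one end $x$ satisfies
$$|B_r(x)\setminus B'_{r+1}(x)|\ge|B_r(x)|/2 .$$
Call $(x,r)$ *split* when this inequality holds. The number of conflicts under consideration is at most
$$\sum_{(x,r)\text{ split}}2t_{r+2}|B_r(x)|.$$
For fixed $x$, only finitely many $r$ are split, and $t_r|B_r(x)|$ grows by a factor of at least $\theta$ with each step in $r$. The sum over $r$ is therefore at most a constant times its last term, which is $O(\varphi(x))$ by (3).

*Case 3: all remaining conflicts.* Now $c/c'\in[\theta^{-2},\theta^2]$, $d(i,j)\ge c'/\theta^2$ and $d'(i,k)\ge c/\theta^2$. The six values of $d$ and $d'$ on the triple thus exceed $t_0$ and are within a factor $\theta^4$ of each other. Choose $r\ge0$ so that they all lie in $(t_r,t_{r+5}]$, and write $t=t_r$. Since $c\ge3$, we have $t>2$.

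Let $N\subseteq H(i\vee j)$ be a minimal node of $H$ of size greater than $t$. Choose $N'\subseteq H'(i\vee k)$ in the same way in $H'$. The children of $N$ are blocks of $\mathcal P_t(H)$, and those of $N'$ are blocks of $\mathcal P_t(H')$. So $X=N\cap N'$ is a disjoint union of at most four members of $\mathcal B$.

We have $N\subseteq B_{r+5}(i)$ and $N'\subseteq B'_{r+6}(i)$. As Case 1 fails, $5\kappa\varphi(i)\le t_{r+5}^2$. By (3),
$$|N\cup N'|\le t_{r+6}+\kappa\varphi(i)/t_{r+5}\le\tfrac54t+\tfrac14t .$$
Hence $|X|\ge t/2$. Every $a\in X$ satisfies
$$d(a,k)=c,\quad d(a,j)\le d(i,j),\quad d'(a,j)=c',\quad d'(a,k)\le d'(i,k),$$
and therefore $A_{ja}-A_{ka}\ge\mu+\mu'$. Summing over $X$ gives $4\varphi(j)+4\varphi(k)\ge t(\mu+\mu')/2$. By symmetry, assume $\varphi(j)\ge\varphi(k)$. Then
$$\mu+\mu'\le16\varphi(j)/t\le20\varphi(j)/c'.\tag{4}$$

The node $H'(j\vee k)$ has size $c'>\rho(j)$. Its child containing $j$ is disjoint from $H'(i\vee k)$, so this child has size at most $\mu'$. By (4) and $20\varphi(j)\le\rho(j)^2$, we have $\mu'\le\rho(j)$. Thus $H'(j\vee k)$ is the lowest ancestor of $j$ in $H'$ of size greater than $\rho(j)$. In particular, this node and its size $c'$ are determined by $j$ alone.

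Given $j$, there are at most $c'$ choices of $i$. Given $i$ and $j$, Lemma 1 and (4) leave at most $20\varphi(j)/c'$ choices of $k$. Including the symmetric alternative, Case 3 has at most $40\sum_j\varphi(j)$ conflicts. ∎

*Proof of the lower bound in Theorem 4.* Take $\tau$ to be a sufficiently small constant multiple of $\sqrt{K/n}$. The first term in Lemma 12 then contributes at most $K/2$, so $K=O(\sum_i\varphi(i))$. There are $L=O(\log(n^3/K))$ partitions. Lemmas 11 and 10 give $K=O(\sqrt L\,\Delta/n)$. ∎

*Proof of tightness.* Let the objects be the strings in $\{0,1\}^{3L}$, so $n=8^L$. Let $H$ be the complete binary tree of prefixes. For all $x,z$, including $x=z$,
$$d(x,z)=n-\sum_{k=1}^{3L}n2^{-k}\,\mathbb I[x,z\text{ share their first }k\text{ bits}].\tag{5}$$
Choose disjoint sets $W_1,\dots,W_L$, defined by the last $2L$ bits only, with $|W_\ell|=4^{\ell-L-1}n$. Together they use less than a third of the suffixes. Let $\pi$ flip bit $\ell$ on $W_\ell$ and fix all other objects. Define $H'$ by $d'(x,z)=d(\pi x,\pi z)$.

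Take $x\in W_\ell$ and fixed points $v,z$ of $\pi$ that share their first $\ell$ bits with $x$ and $\pi x$, respectively. Then $H$ displays $xv|z$ and $H'$ displays $xz|v$. Hence
$$K\ge\sum_{\ell=1}^L|W_\ell|\big(\tfrac23n2^{-\ell}\big)^2=L\,4^{-L}n^3/9 .$$

Put $F(x,z)=d(\pi x,z)-d(x,z)$. Since $A_{xz}=F(x,\pi z)+F(z,x)$, we have $\|A\|_\square\le2\|F\|_\square$.

Fix $y\in\{\pm1\}^n$. Let $Y_k(x)$ be the mean of $y$ over the objects sharing their first $k$ bits with $x$, and put $Z_k=Y_k-Y_{k-1}$. For uniform $x$, these are martingale differences with $|Z_k|\le1$ and $\sum_k\mathbb EZ_k^2\le1$. Put $\delta_k=\mathbb E|Z_k|$ for $k\le L$, and $\delta_k=1$ for $k>L$. By Cauchy–Schwarz, $\sum_{k\le L}\delta_k\le\sqrt L$.

For $x\in W_\ell$ and $k<\ell$, we have $Y_k(x)=Y_k(\pi x)$. So (5) gives
$$|(Fy)_x|=n^2\Big|\sum_{k\ge\ell}4^{-k}\big(Y_k(x)-Y_k(\pi x)\big)\Big|\le\tfrac43n^2\sum_{k\ge\ell}4^{-k}\big(|Z_k(x)|+|Z_k(\pi x)|\big).$$
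Membership in $W_\ell=\pi W_\ell$ is independent of the first $L$ bits, so the mean of $|Z_k|$ on $W_\ell$ is at most $\delta_k$. The rows of $F$ at fixed points vanish. Therefore
$$\sum_x|(Fy)_x|\le\tfrac23\,4^{-L}n^3\sum_{\ell=1}^L\sum_{k\ge\ell}4^{\ell-k}\delta_k=O\big(\sqrt L\,4^{-L}n^3\big)=O(K/\sqrt L).$$
Lemma 10 now gives $\Delta=O(nK/\sqrt L)=O(nK/\sqrt{\log n})$. ∎

## B Proof of Theorem 5

Write $d_0=d_{H_0}$. Let $\mathrm{Loss}(G)$ be the sum of the margins, in $H_0$, of the conflicts between $G$ and $H_0$. Changing these triples one at a time gives
$$\langle d_G-d_0,d_0\rangle=-\mathrm{Loss}(G).$$
By (2), the revenue of $G$ on $\mathcal T_{H_0}$ falls short of the optimum by exactly $3\,\mathrm{Loss}(G)$. This identity is implicit in the proof of Proposition 2 of Mandal et al. (2023).

For each wrong triple of $\mathcal T$, let $e$ be its true close pair and $f$ the reported one. Let $\mathrm{Gain}(G)$ be the sum of $d_G(e)-d_G(f)$ over the wrong triples. Then
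$$\langle D_{\mathcal T},d_G\rangle=\langle d_0,d_0\rangle+\mathrm{Gain}(G)-\mathrm{Loss}(G),$$
so $\widehat H$ maximises $\mathrm{Gain}-\mathrm{Loss}$. Write $K=K(\widehat H,H_0)$.

*Upper bound.* Since $|\mathrm{Gain}|\le nm$ and $\mathrm{Loss}(H_0)=0$, we have $K\le\mathrm{Loss}(\widehat H)\le2nm$. Let $k_e$ count the conflicts whose close pair in $H_0$ is $e$. By Lemma 1, the $a$-th smallest of their margins is at least $a$. By Cauchy–Schwarz,
$$2nm\ge\mathrm{Loss}(\widehat H)\ge\sum_ek_e^2/2\ge K^2/n^2 .$$

*Lower bound.* Let $H_0$ be the caterpillar in the order $1,\dots,n$, so that $d_0(i,j)=\max(i,j)$ for $i\neq j$. Put $h=\lceil n/2\rceil$. For integers $2\le w\le n/8$ and $1\le q\le n/(2w)$, choose $q$ disjoint intervals of $w$ objects in $\{h+1,\dots,n\}$. Whenever $a\le4w$ and $i<j$ lie in the same interval, replace $ai|j$ by $ij|a$. The number of wrong triples is $m_0=4wq\binom w2$.

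Modify $H_0$ into a tree $G$ by first assembling each interval as a caterpillar, in increasing order, and then attaching it as a whole in its original position. The conflicts of $G$ with $H_0$ are the triples $b<i<j$ with $i,j$ in one interval and $b$ outside it. Their margins are below $w$, so
$$\mathrm{Loss}(G)\le nq\binom w2w=nm_0/4 .$$
Each wrong triple has $d_G(a,i)\ge h+w$ and $d_G(i,j)\le w$, so $\mathrm{Gain}(G)\ge nm_0/2$. Every maximiser therefore has $\mathrm{Gain}(\widehat H)\ge nm_0/4$. Consequently, at least $m_0/4$ wrong triples satisfy $d_{\widehat H}(i,j)<d_{\widehat H}(a,i)$.

Take such a triple and any $b\le h$ with $b\ne a$. The tree $H_0$ displays both $ab|i$ and $bi|j$. If $\widehat H$ did too, we would have $d_{\widehat H}(a,i)=d_{\widehat H}(b,i)<d_{\widehat H}(i,j)$, a contradiction. So $\{a,b,i\}$ or $\{b,i,j\}$ is a conflict. Each conflict arises from at most $4w$ tuples $(a,b,i,j)$. Hence
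$$K\ge\frac{m_0(h-1)}{16w}.$$

If $m\le4n$, take $w=2$ and $q=\min\{\lfloor m/8\rfloor,\lfloor n/4\rfloor\}$. Then $m_0=8q\le m$ and $K=\Omega(nm)$.

Otherwise take $w=\min\{\lfloor\sqrt{m/n}\rfloor,\lfloor n/8\rfloor\}$ and $q=\lfloor n/(2w)\rfloor$. Then $w=\Theta(\sqrt{m/n})$, $m_0=\Theta(nw^2)$ and $m_0\le nw^2\le m$. Thus $K=\Omega(n^2w)=\Omega(\sqrt{n^3m})$. ∎

## C Proof of Theorem 7

Write $d=d_{H_0}$. Clipping does not increase $\|D-d\|_1$, so assume it has been done.

For $t\in[1,n)$, let $b_i,c_i,y_i$ be the quantities of Step 2 computed from $d$. Then $b_i$ is the size of the block of $i$ in $\mathcal P_t(H_0)$, and $c_i$ is the size of that block's parent. In particular, $y_i$ is constant on blocks.

Let $g(t)$ count the pairs for which exactly one of $D_{ij}\le t$ and $d(i,j)\le t$ holds. Let $e(t)=\sum_i|\hat y_i-y_i|$. At scale $r$, we also use the following notation:

- $w_r$ counts the pairs joined by exactly one of the Pivot partition and $\mathcal P_{t_r}(H_0)$;
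- $v_r$ counts the pairs joined by exactly one of $\Pi_r$ and $\mathcal P_{t_r}(H_0)$;
- $z_i$ is the label of the part of $\Pi_r$ containing $i$, and $a_r=\sum_i|z_i-y_i|$.

The first lemma reduces conflicts to errors in pairs and labels. The second bounds the effect of Step 4.

**Lemma 13.** $K(\widehat H,H_0)\le\sum_{r<R}t_r(4v_r+12a_r)$.

*Proof.* Say that a triple $ij|k$ of $H_0$ has *level* $r$ if $t_r<d(i,k)\le t_{r+1}$. Every triple has a level in $\{0,\dots,R-1\}$. A triple of level $r$ lies inside a block of $\mathcal P_{t_{r+1}}(H_0)$. Hence each pair belongs to at most $t_{r+1}$ triples of level $r$.

Discard a triple of level $r$ if one of its pairs is counted by $v_{r'}$ for some $r'\ge r$. The number of discarded triples is at most
$$\sum_{r'<R}v_{r'}\sum_{r\le r'}t_{r+1}\le4\sum_{r'<R}t_{r'}v_{r'} .$$

Consider a remaining conflict $ij|k$ of level $r$, and put $t=t_r$. It lies in one part of $\mathcal Q_{r+1}$, and $\mathcal Q_r$ partitions it exactly as $\mathcal P_t(H_0)$ does. In particular, $k$ is separated from $i$ and $j$. If $i,j$ shared a part, $\widehat H$ would display $ij|k$. So the three objects lie in different parts, $d(i,j)>t$, and the part of $k$ is not the last of the three to be merged. After possibly exchanging $i$ and $j$, we have $z_k\le z_i$.

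The child of $H_0(i\vee k)$ containing $k$ has size at most $d(i,k)-d(i,j)<t$. Therefore $c_k=d(i,k)>d(i,j)\ge c_i$.

Call $(i,k)$ an *inversion* if $i,k$ share a block of $\mathcal P_{2t}(H_0)$, $c_i<c_k$ and $z_k\le z_i$. We have shown that every remaining conflict of level $r$ contains an inversion. Each inversion lies in at most $2t$ triples of level $r$. It remains to show that there are at most $6a_r$ inversions.

Fix a block $U$ of $\mathcal P_{2t}(H_0)$. If $|U|\le t$, it contains no inversion. Otherwise the nodes inside $U$ of size greater than $t$ intersect pairwise, so they form a chain $N_1\subset\dots\subset N_q=U$. The blocks of $\mathcal P_t(H_0)$ inside $U$ are the two children of $N_1$ and the sets $N_\ell\setminus N_{\ell-1}$ for $\ell\ge2$.

Assign to the block of $i$ the interval $(c_i-b_i,c_i]$. Its length is the size of the block and its midpoint is $y_i$. These intervals are pairwise disjoint, except for the two belonging to the children of $N_1$, which share the smallest value of $c$. For $M\ge0$, this gives two bounds inside $U$.

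- For fixed $i$, at most $2M$ objects $k$ have $c_k>c_i$ and $y_k-y_i\le M$. The intervals of their blocks are disjoint and lie in $[y_i,y_i+2M]$.
- For fixed $k$, at most $4M$ objects $i$ have $c_i<c_k$ and $y_k-y_i\le M$. The intervals of their blocks lie in $[y_k-2M,y_k]$ and cover each point at most twice.

An inversion satisfies $0<y_k-y_i\le(z_i-y_i)+(y_k-z_k)$. Hence
$$y_k-y_i\le3(z_i-y_i)\qquad\text{or}\qquad y_k-y_i\le\tfrac32(y_k-z_k).$$
By the two bounds, the number of inversions is at most $6\sum_i(z_i-y_i)_++6\sum_k(y_k-z_k)_+=6a_r$. ∎

**Lemma 14.** $4v_r+12a_r\le12w_r+36e(t_r)$.

*Proof.* Let $f$ be the sum, over the Pivot parts $S$, of the minima in Step 4. Bound each minimum by the average over $p\in S$. If $i,p$ lie in different blocks of $\mathcal P_{t_r}(H_0)$, their term is at most $|S|/3$. If they lie in the same block, then $y_i=y_p$, and their term is at most $|\hat y_i-y_i|+|\hat y_p-y_p|$. Summing over ordered pairs in $S$, dividing by $|S|$ and summing over $S$ gives
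$$f\le\tfrac23w_r+2e(t_r).$$

Write $f=f_{\rm out}+f_{\rm in}$ for the contributions of expelled and retained objects. An expelled object contributes $|S|/3$ and is separated from fewer than $|S|$ others, so $v_r\le w_r+3f_{\rm out}$. Also $\sum_i|z_i-\hat y_i|=f_{\rm in}$, so $a_r\le e(t_r)+f_{\rm in}$. Therefore
$$4v_r+12a_r\le4w_r+12e(t_r)+12f\le12w_r+36e(t_r).\qquad∎$$

*Proof of Theorem 7.* The partition $\mathcal P_{t_r}(H_0)$ has $g(t_r)$ disagreements with the graph of Step 3. The guarantee of Pivot and the triangle inequality give $\mathbb E[w_r\mid u]\le4g(t_r)$.

For a nonnegative measurable function $\psi$, the substitution $t=2^{r+u}$ gives
$$\mathbb E\sum_{r<R}t_r\psi(t_r)=\frac1{\ln2}\int_1^n\psi(t)\,dt .$$
Lemmas 13 and 14 thus yield
$$\mathbb E\,K(\widehat H,H_0)\le\frac1{\ln2}\int_1^n\big(48g(t)+36e(t)\big)\,dt .$$

Integrating pair by pair gives $\int_1^ng(t)\,dt=\|D-d\|_1$. Also $\sum_i|\hat b_i-b_i|\le2g(t)$. Finally, $\int_1^n|\hat c_i-c_i|\,dt$ is the $\ell_1$ distance between the sorted $i$-th rows of $D$ and $d$. Sorting two vectors does not increase their $\ell_1$ distance, so these integrals sum over $i$ to at most $2\|D-d\|_1$. Hence $\int_1^ne(t)\,dt\le3\|D-d\|_1$, and
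$$\mathbb E\,K(\widehat H,H_0)\le\frac{156}{\ln2}\,\|D-d\|_1\le226\,\|D-d\|_1 .\qquad∎$$
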